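# On the Factorial Enumeration in the Optimal Assembly Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hwang and Rothblum showed that a most reliable assembly of components into $p$ series modules can be found among $p!$ candidates. We ask how far this enumeration can be shortened when exact optimality is required. Running times are stated up to factors polynomial in the input length. For monotone systems given by a table of their $2^p$ states, an algorithm running in time $(p!)^\alpha$ would decide the satisfiability of polynomial-size CNF formulas with $N$ variables in time $2^{(\alpha+o(1))N}$. This holds even with one component type and one component per module. For $k$-out-of-$p$ systems with arbitrarily many component types there is a sharp threshold. If $k\le2$ or $k\ge p-2$, the problem is solvable in time $5^p$, and $4^p$ assemblies suffice to stay optimal while the reliability of one module varies. For every other $k$, $(p!)^{1-o(1)}$ assemblies can be needed, and an algorithm running in time $(p!)^\alpha$ would solve Subset Sum with $N$ numbers in time $2^{(\alpha+o(1))N}$. The bounds on the number of assemblies are unconditional.

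## 1. Introduction

A system is built from $p$ modules, indexed by $[p]=\{1,\dots,p\}$. When $S$ is the set of operative modules, the system is operative if $J(S)=1$ and inoperative if $J(S)=0$. The *performance function* $J$ is nondecreasing under inclusion. In a *$k$-out-of-$p$ system*, $J(S)=1$ exactly when $|S|\ge k$.

The modules are made of components that fail independently and have reliabilities in $(0,1]$. There are $n_u$ components of type $u$. An *assembly* $\pi$ distributes all the components so that module $i$ gets between $L_{ui}$ and $U_{ui}$ components of each type $u$. Modules are series structures, so the reliability $r_i$ of module $i$ is the product of the reliabilities of its components. The *optimal assembly problem* asks for an assembly maximizing

$$R(\pi)=\sum_{S\subseteq[p]}J(S)\prod_{i\in S}r_i\prod_{i\notin S}(1-r_i).\tag{1.1}$$

In algorithmic statements the components are listed individually and their reliabilities are rational numbers written in binary. The notation $O^*$ hides factors polynomial in the input length. Logarithms are binary.

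Following work on particular systems, such as [3, 5], Hwang and Rothblum treated all monotone systems, first with prescribed sizes $L_{ui}=U_{ui}$ [10] and then with bounded sizes [11]. They attach an assembly to each ordering of the modules and prove that one of these is optimal. This solves the problem in time $O^*(p!)$. Some cases were known to be NP-complete [9], but NP-completeness does not distinguish $p!$ from $2^p$.

Lower bounds of the form $2^{\Omega(p\log p)}$ were obtained for other permutation problems in [2, 18]. They assume the Exponential Time Hypothesis, which was refuted in 2026 (see [6, 14]). Our reductions start from two problems that the refuting algorithms do not cover. One is satisfiability of CNF formulas with $N$ variables and polynomially many clauses of unrestricted width, which is conjectured to require time $2^{(1-o(1))N}$ (see [19]). The other is Subset Sum with $N$ numbers. The best bound we know for it is randomized time $O(2^{0.49N})$, for numbers of polynomial length [16].

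Our first result concerns a general $J$, given as a table. We show that time $O^*((p!)^\alpha)$ with any $\alpha<1$ would refute the conjecture on CNF formulas. This holds even with a single type and one component in each module.

Our other results concern $k$-out-of-$p$ systems with an unrestricted number of types. Call a module *free* if the specifications give it one fixed component and allow it no other. Regard the reliability $\theta\in(0,1)$ of that component as a parameter. Let $\nu(k,p)$ be the least number such that every $k$-out-of-$p$ instance with a designated free module has a set of at most $\nu(k,p)$ assemblies containing an optimal one for each $\theta$. By [11], $\nu(k,p)\le p!$. For $p\ge9$ we prove the following.

| $k$ | $\nu(k,p)$ | Finding an optimal assembly |
|---|---|---|
| $1,\ p-1,\ p$ | $1$ | time $O^*(2^p)$ |
| $2,\ p-2$ | between $2^{p-5}/p$ and $4^p$ | time $O^*(5^p)$ |
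| $3\le k\le p-3$ | $(p!)^{1-o(1)}$ | at least as hard as Subset Sum with $(1-o(1))\log p!$ numbers |

The middle column uses no complexity assumption. For $k=3$ and $k=p-3$ we also give an algorithm with running time $O^*((p!)^{1/2+o(1)})$.

Both reductions pack about $\log N$ Boolean variables into one symbol and enumerate how often each symbol occurs, a device taken from [2]. Other borrowed tools are credited where they are used.

Section 2 records two facts about optimal assemblies. Section 3 treats general performance functions. Sections 4 and 5 give the upper and lower bounds for $k$-out-of-$p$ systems, and Section 6 discusses what remains open.

## 2. Preliminaries on Optimal Assemblies

For $I\subseteq[p]$, take the $\min\{\sum_{i\in I}U_{ui},\ n_u-\sum_{i\notin I}L_{ui}\}$ least reliable components of each type $u$, and let $\Phi(I)$ be the product of all their reliabilities. The next result is [11, Lemma 5.2 and Corollary 5.6].

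**PROPOSITION 2.1.** *Each ordering $\sigma$ of $[p]$ determines an assembly $\pi_\sigma$, computable in polynomial time, in which a module $i$ with predecessor set $I$ has reliability $\Phi(I\cup\{i\})/\Phi(I)$. For every monotone $J$, some $\pi_\sigma$ is optimal.*

Call an instance *simple* if each type has a single component, which may be placed in any module of a given set of *eligible* modules. A component with only one eligible module is *private*. A simple instance can be rewritten with prescribed sizes: require one component of the type in each eligible module, and supply the missing ones with reliability 1.

**LEMMA 2.2.** *Consider a simple $k$-out-of-$p$ instance with $1\le k\le p-1$, in which every module has a private component and all components have reliability below 1. If an optimal assembly puts a component in module $i$, and $i'\ne i$ is also eligible for it, then $r_i<r_{i'}$.*

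*Proof.* With the other modules fixed, $R=a+b(r_i+r_{i'})+c\,r_ir_{i'}$, where $b>0$ is the probability that exactly $k-1$ of the others are operative. Let the component have reliability $\rho$. Moving it to $i'$ preserves $r_ir_{i'}$ and adds $(1-\rho)(r_i/\rho-r_{i'})$ to $r_i+r_{i'}$. Optimality gives $r_{i'}\ge r_i/\rho>r_i$. □

## 3. The One-Type Problem

In the *one-type problem* there are $p$ components of a single type, each module takes exactly one, and $J$ is given by its $2^p$ values.

The objective (1.1) is multilinear, which limits what it can express about several modules at once. We get around this with the subcube batch code of Ishai, Kushilevitz, Ostrovsky and Sahai [12]. Its *codewords* are the maps $\{0,\dots,\ell\}^h\to\mathbb Z_D$ that sum to zero on every axis-parallel line. The entries at the *information positions* $\{1,\dots,\ell\}^h$ can be prescribed arbitrarily. We include the proof of the property we need.

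**LEMMA 3.1** ([12])**.** *For every list of at most $2^h$ positions $\beta_1,\beta_2,\dots$, with repetitions allowed, one can efficiently find disjoint sets of positions $Z_1,Z_2,\dots$ such that, in every codeword, the entry at $\beta_e$ is a fixed signed sum of the entries in $Z_e$.*

*Proof.* The case $h=0$ is trivial. For $h>0$, fixing the first coordinate splits a codeword into $\ell+1$ slices. These are codewords of dimension $h-1$ and sum to zero. At most one slice has more than $2^{h-1}$ requests, say $2^{h-1}+s$. Replace each of $s$ of these by requests for the corresponding entry in all the other slices. Each other slice had at most $2^{h-1}-s$ requests, so induction now applies to every slice. □

Fix $c\ge1$. Let $f$ be a multilinear integer polynomial on $\{0,1\}^N$ whose degree and coefficient bit lengths are at most $(\log N)^c$, with $N$ large. Put

$$h=\lceil c\log\log N\rceil,\qquad \ell=h^2,\qquad B=(\ell+1)^h,$$
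$$b=\lfloor\log N-\sqrt{\log N}\rfloor,\qquad D=2^b,\qquad n=\lceil N/(b\ell^h)\rceil.$$

Since $B/\ell^h\to1$ and $\log B=o(\sqrt{\log N})$, we have

$$nB=(1+o(1))\frac N{\log N},\qquad B^2D(\log N)^{O(1)}=o\Big(\frac N{\log N}\Big).\tag{3.1}$$

Number the positions of the code $1,\dots,B$. We consider $n\times B$ arrays $x$ with entries

$$x_{a\beta}=\beta D+y_{a\beta},\qquad y_{a\beta}\in\{0,\dots,D-1\}.$$

The *profile* of an array lists the multiset of entries in each column. There are at most $(n+1)^{BD}=2^{o(N)}$ profiles.

**LEMMA 3.2.** *One can construct in time $2^{o(N)}$ a function $\Psi$ on arrays with $\min\Psi=\min f$. It is a sum of $2^{(\log N)^{O(1)}}$ terms, each of which takes integer values of $(\log N)^{O(1)}$ bits and depends on at most one entry of each column.*

*Proof.* Identify the $N$ variables with distinct binary digits of the $y_{a\beta}$ in the information columns. Take a monomial of $f$, with its variables stored in cells $(a_e,\beta_e)$, and apply Lemma 3.1 to the $\beta_e$. Form a term by evaluating the monomial, with its coefficient, on the digits decoded from the entries $y_{a_e\beta}$, $\beta\in Z_e$.

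Let $\|f\|$ be the sum of the absolute values of the coefficients. For each row and each axis-parallel line, add a term equal to $2\|f\|+1$ if the line sum in that row is nonzero modulo $D$, and equal to zero otherwise. All the terms have the stated form.

If every row of $y$ is a codeword, $\Psi$ equals $f$ at the stored assignment, and every assignment occurs in this way. Otherwise $\Psi>\|f\|\ge\min f$. □

**LEMMA 3.3.** *For each profile one can construct in time $2^{o(N)}$ a multilinear polynomial $P(x)=\sum_Tc_Tx^T$ and integers $K_0$ and $K_1>0$ such that $P=K_0-K_1\Psi$ on the arrays with that profile. Its degree is at most $BD$. Its coefficients are integers with $0\le c_T\le2^C$, where $C$ is an integer of size $BD(\log N)^{O(1)}$.*

*Proof.* Let $K_1=((D-1)!)^B$. By Lagrange interpolation, $K_1$ times a term of $\Psi$ is an integer polynomial in at most one variable from each column, of degree less than $D$ in each. Its coefficients have $BD(\log N)^{O(1)}$ bits.

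The polynomial $E_\beta(z)=\prod_a(1+x_{a\beta}z)$ is determined by the profile. With $[z^s]$ denoting coefficient extraction,

$$(-x_{a\beta})^s=[z^s]\ E_\beta(z)^{-1}\prod_{a'\ne a}(1+x_{a'\beta}z).\tag{3.2}$$

For $s<D$, the right side is a multilinear polynomial of degree at most $s$ in the variables of column $\beta$. Its coefficients are integers of $O(D\log N)$ bits.

Substitute (3.2) into $-K_1\Psi$. The factors of each monomial come from different columns, so the result is multilinear and has the stated degree and coefficient length. Finally, add a multiple of $\sum_{|T|\le BD}x^T$ to make all coefficients nonnegative. This symmetric polynomial is constant on the profile. There are only $2^{nB}=2^{o(N)}$ multilinear monomials, which gives the time bound. □

**THEOREM 3.4.** *Suppose that $\alpha>0$ and that the one-type problem can be solved in time $O^*((p!)^\alpha)$. Then, for every fixed $c\ge1$, each of the following can be done in time $2^{(\alpha+o(1))N}$:*

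(i) *minimizing over $\{0,1\}^N$ a multilinear integer polynomial whose degree and coefficient bit lengths are at most $(\log N)^c$;*

(ii) *deciding the satisfiability of a CNF formula with $N$ variables and at most $N^c$ clauses of any width.*

*Proof.* (i) Fix a profile, take $P$ from Lemma 3.3, and put $H=(B+1)BD+C$. Create a module of *weight* $\beta+1$ for each cell $(a,\beta)$, and $2H$ auxiliary modules of weight 1. Create a component of reliability $x/(1+x)$ for each entry $x$ of the profile, and $2H$ components of reliability $1/2$.

A set $T$ of at most $BD$ cells has total weight $w(T)\le H-C$. Hence

$$\binom{2H}{H-w(T)}\ge2^{H-w(T)}\ge c_T.$$

Choose $c_T$ different sets of $H-w(T)$ auxiliary modules and form their unions with $T$. Let $\mathcal F$ consist of these unions, over all $T$. Define $J(S)=1$ if and only if $w(S)>H$ or $S\in\mathcal F$. Every member of $\mathcal F$ has weight exactly $H$, so $J$ is monotone.

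We now use the pairwise exchange argument of [1]. If module $i$ is heavier than module $i'$, then $J(S\cup\{i\})\ge J(S\cup\{i'\})$ for every $S$ containing neither. Thus, if $i$ has the worse component, exchanging the two components does not decrease $R$. Each such exchange increases $\sum_iw(i)r_i$, so the process stops. Consequently some optimal assembly is *sorted*: the auxiliary modules have reliability $1/2$, and each column receives its own multiset.

Sorted assemblies correspond to the arrays $x$ with the given profile, and for them

$$R=\Pr\{w(S)>H\}+P(x)\prod_i(1-r_i).$$

The probability and the product on the right are the same for all sorted assemblies, and can be computed in time $O^*(2^p)$. The optimal reliability therefore gives the minimum of $\Psi$ on the profile. Running through all profiles gives $\min f$.

By (3.1), $p=nB+2H=(1+o(1))N/\log N$. Hence $p!\le2^{(1+o(1))N}$, and each instance has length $2^{o(N)}$. This proves (i).

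(ii) We apply Schuler's width reduction [17] with $w=\lceil\log^2N\rceil$. We may assume that no clause repeats a variable. While some clause has more than $w$ literals, branch: either shorten it to its first $w$ literals, or set those literals to false. The formula is satisfiable if and only if one of the two results is.

A path in this tree has at most $N^c$ steps of the first kind and $N/w$ of the second, so there are $2^{O(N/\log N)}$ leaves. At a leaf, the number of falsified clauses is a polynomial of degree at most $w$ with coefficients bounded by $N^c$. Apply (i), with a larger constant. □

The enumeration of [11] takes time $O^*(p!)$. Its exponent is therefore optimal unless exhaustive search for polynomial-size CNF formulas can be beaten by an exponential factor.

## 4. Upper Bounds for the $k$-out-of-$p$ Problem

An ordering of a set $S$ is a chain of *steps* $(I,I\cup\{i\})$ from $\emptyset$ to $S$. By Proposition 2.1, each step determines the reliability of the module it adds. The next lemma adapts Gusfield's halving argument for parametric shortest paths [7] to such chains. For the use of that argument with nonlinear objectives, see [15].

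**LEMMA 4.1.** *Let $|S|=s\ge1$. Assign a vector in $\mathbb R^2$ to each step, and forbid any collection of steps. The convex hull of the sums along the permitted orderings has at most $4^{s-1}$ vertices.*

*Proof.* Let $V(s)$ be the largest possible number of vertices, so $V(1)=1$. Group the orderings by the set of their first $\lfloor s/2\rfloor$ elements. The hull for one group is a Minkowski sum of two polygons, and has at most as many vertices as the two together. Thus

$$V(s)\le\binom s{\lfloor s/2\rfloor}\big(V(\lfloor s/2\rfloor)+V(\lceil s/2\rceil)\big).$$

By induction, the right side is at most $2^{s-1}\cdot2^{s-1}$ for even $s$, and at most $\frac382^s\cdot\frac582^s<4^{s-1}$ for odd $s\ge3$. □

**THEOREM 4.2.** *Consider $k$-out-of-$p$ systems with bounded sizes.*

(i) *If $k\in\{1,p-1,p\}$, then $\nu(k,p)=1$ and an optimal assembly can be found in time $O^*(2^p)$.*

(ii) *If $k\in\{2,p-2\}$, then $\nu(k,p)\le4^p$ and an optimal assembly can be found in time $O^*(5^p)$.*

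(iii) *If $k\in\{3,p-3\}$, an optimal assembly can be found in time $O^*(2^{O(p)}\sqrt{p!})$.*

*Proof.* For an ordering of $S$, put $y_i=(1-r_i)/r_i$, and let $e_j$ be the $j$th elementary symmetric function of these numbers. The probability that exactly $j$ modules of $S$ fail is $\Phi(S)e_j$. When bounding $\nu$ we take module $p$ to be free. Neither its position in $\sigma$ nor the value of $\theta$ affects $\pi_\sigma$.

(i) For $k=p$ all assemblies are equally reliable. For $k=1$ we minimize $\prod(1-r_i)$, and for $k=p-1$ we maximize $\sum y_i$. Both are done by dynamic programming over subsets, and the best ordering does not depend on $\theta$.

(ii) Let $k=2$. For an ordering of $S$, let $a$ and $b$ be the probabilities that none and exactly one of its modules are operative. For $\lambda>0$, let $F_S(\lambda)$ be the minimum of $a\lambda+b$ over the orderings. At most one piece of this envelope has $a=0$. When $a>0$,

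$$\log(a\lambda+b)=X+\log(\lambda+Y),\qquad (X,Y)=\sum_{i\in S}\Big(\log(1-r_i),\ \frac{r_i}{1-r_i}\Big).$$

This is concave in $(X,Y)$. Its minimum is therefore attained at a vertex of the polygon in Lemma 4.1, with the steps having $r_i=1$ forbidden. So $F_S$ has at most $4^{|S|}$ pieces.

Appending a module of reliability $r<1$ changes $a\lambda+b$ into

$$(1-r)\Big[a\Big(\lambda+\frac r{1-r}\Big)+b\Big].$$

If $r=1$ it changes it into $a$, which is minimized by the last piece of the envelope. Hence every piece of $F_S$ is obtained by extending a piece of some $F_{S\setminus\{i\}}$. We compute all the envelopes in exact arithmetic, keeping one ordering for each piece. This takes time $O^*(\sum_S4^{|S|})=O^*(5^p)$, and the least failure probability is $F_{[p]}(1)$.

If module $p$ is free, the least failure probability is $(1-\theta)F_{[p-1]}(1/(1-\theta))$. One assembly for each piece of $F_{[p-1]}$ then covers all $\theta$.

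For $k=p-2$, let $F_S(\lambda)$ be the maximum of $e_1\lambda+e_2$. With $(X,Y)=\sum_i(y_i,y_i^2)$, this expression equals $\lambda X+(X^2-Y)/2$, which is convex in $(X,Y)$. Appending a module changes it into $e_1(\lambda+y)+e_2+\lambda y$. The same count and algorithm apply. The optimal reliability is $\Phi([p])(1+F_{[p]}(1))$. If module $p$ is free, it equals $\Phi([p-1])(1+\theta F_{[p-1]}(1/\theta))$.

(iii) We meet in the middle, as in [8]. Fix the set $S$ of the first $\lfloor p/2\rfloor$ modules, and attach a point of $\mathbb R^3$ to each ordering of $S$. For $k=3$ use the probabilities of exactly 0, 1 and 2 operative modules. For $k=p-3$ use $(e_1,e_2,e_3)$. For each ordering of the remaining modules, $R$ is an affine function of this point.

A set of $M$ points in $\mathbb R^3$ can be preprocessed in $O(M\log M)$ operations so that an affine function is maximized over it in $O(\log M)$ operations [4]. The total time is $O^*(2^p\lceil p/2\rceil!)$. □

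## 5. Lower Bounds for the $k$-out-of-$p$ Problem

We encode the following auxiliary problem. There are $M\ge1$ *items*, slots $0,\dots,m$ with $m\ge1$, and nonnegative slot sizes $d_0,\dots,d_m$ summing to $M$. Item $a$ has an integer value $v(a,j)$ in slot $j$. A *placement* $\xi$ puts exactly $d_j$ items in slot $j$, and has value $v(\xi)=\sum_av(a,\xi(a))$. Let $W$ be a positive integer with $W\ge2\sum_{a,j}|v(a,j)|$. Given an integer $\tau$ with $|\tau|\le W$, we seek a placement whose value is closest to $\tau$.

Throughout this section $p=M+4m+1\ge9$. We assume either that $3\le k\le p-3$, or that $k\in\{2,p-2\}$ and $m=1$. A rational number is *short* if it is computed in time polynomial in $p$ and $\log W$. For a polynomial $F(z)$, write $\langle F\rangle=[z^{k-1}]F$.

We first build an instance in which all placements are equally reliable. We then perturb it so that their first-order differences vanish and their second-order differences are governed by $(v(\xi)-\tau)^2$. The following lemma supplies the direction of the perturbation. Its last assertion is where $3\le k\le p-3$ is needed.

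**LEMMA 5.1.** *There is a polynomial $q$ of degree at most 2, with short integer coefficients, such that*

$$\langle q(z)(1+z)^{p-4}\rangle=0,\qquad A:=\langle q(z)(1+z)^{p-5}\rangle\ne0.$$

*If $3\le k\le p-3$, it can be chosen so that also $B:=\langle q(z)^2(1+z)^{p-8}\rangle>0$.*

*Proof.* The two linear forms in $q$ have coefficients $\binom{p-4}{k-1-i}$ and $\binom{p-5}{k-1-i}$, for $i=0,1,2$. At least two coefficients of the first form are nonzero, and the corresponding ratios $(p-3-k+i)/(p-4)$ are distinct. So the first form vanishes on a plane $V$, and $A$ is not identically zero on $V$.

The quadratic form $B$ has matrix

$$Q_{ii'}=\binom{p-8}{k-1-i-i'},\qquad 0\le i,i'\le2.$$

Suppose $3\le k\le p-5$. Reversing the columns changes the sign of the determinant and gives the matrix with entries $\binom{p-8}{k-3-i+i'}$. By the dual Jacobi–Trudi identity [13, I.(3.5)], the latter determinant is the Schur polynomial of the partition with $k-3$ parts equal to 3, evaluated at $p-8$ ones. It is positive because $k-3\le p-8$. Thus $\det Q<0$. Since $Q_{11}>0$, the matrix $Q$ has exactly two positive eigenvalues. Every plane, and in particular $V$, then contains a vector with $B>0$.

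If $k\in\{p-4,p-3\}$, then $Q_{00}=Q_{02}=0$ and $Q_{22}>0$. As $\binom{p-4}{k-1}>0$, the plane $V$ contains a polynomial $z^2+q_0$, and it has $B>0$.

Completing the square on $V$ finds a short vector with $B>0$. If it has $A=0$, add to a large multiple of it a vector of $V$ with $A\ne0$. Finally, clear denominators. □

When $k\in\{2,p-2\}$, we put $B=1$.

The modules are the $M$ items, $4m$ *markers* $(j,l)$ with $j\in[m]$ and $l\in[4]$, and one free module. The four markers $(j,l)$ form *group* $j$. For a small rational $\delta>0$, chosen below, put

$$\mu=1-\delta^2,\qquad \Delta=2p^3,\qquad E=(4m+1)\Delta,\qquad c_j=d_0+\dots+d_{j-1}.$$

The instance is simple. Besides the component of the free module, it has the following components.

- Each item has a private component of reliability $(1-\delta)\mu^E$.
- Each pair of items shares a component of reliability $\mu^E$.
- Marker $(j,l)$ has a private component of reliability $(1-\delta)\mu^{Ec_j+(4j-4+l)\Delta}$.
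- For each marker $(j,l)$ and each set $T$ of at most two items, there is a *light* component $(j,l,T)$. Its eligible modules are $(j,l)$ and the items of $T$. Its reliability, chosen below, lies in $(\mu^2,1)$.

There are fewer than $p^3$ light components.

Call an ordering of the items and markers *regular* if it lists $d_0$ items, then group 1, then $d_1$ items, then group 2, and so on, with each group in the order $l=1,2,3,4$. Its *regular assembly* puts each component in the last eligible module. Its placement puts item $a$ in slot $j$ when exactly $j$ groups precede $a$. This placement can be read from the assembly, by looking at the components $(j,1,\{a\})$.

**LEMMA 5.2.** *For every $\theta\in(0,1)$, every optimal assembly is regular. In a regular assembly the reliabilities decrease strictly along the ordering.*

*Proof.* By Lemma 2.2, in an optimal assembly any two items have different reliabilities, and their pair component is in the worse one. So the $h$th best item holds exactly $h-1$ pair components. Apart from light components, its reliability is $(1-\delta)\mu^{Eh}$.

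The exponents $Eh$ and $Ec_j+(4j-4+l)\Delta$ are distinct multiples of $\Delta$, and listing them in increasing order gives a regular ordering. The light components of a module contribute a factor in $(\mu^\Delta,1]$, so they cannot change this ranking. Lemma 2.2 now puts every component in its last eligible module. The same comparison of exponents proves the second assertion. □

In the *base instance*, all light components have reliability $\mu$ and $\theta=1-\delta$. This instance is symmetric in the items. Hence all its regular assemblies have the same sequence of module reliabilities. These lie between $(1-\delta)\mu^{3p^5}$ and $1-\delta$. Let $r_{jl}$ be the base reliability of marker $(j,l)$.

Define

$$g_r(z)=\frac{1-r}\delta+rz,\qquad \mathcal L(F)=\sum_{s=0}^{k-1}\delta^{k-1-s}[z^s]F.$$

Direct expansion gives

$$1-R=\delta^{p-k+1}\mathcal L\Big(\prod_ig_{r_i}\Big),\tag{5.1}$$

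$$g_{r+\varepsilon}=g_r-\frac\varepsilon\delta(1-\delta z),\qquad \mathcal L\big((1-\delta z)F\big)=\langle F\rangle.\tag{5.2}$$

Let $G$ be the product of the $p$ factors $g_{r_i}$ at the base reliabilities. Let $\Gamma_j$ be the product of the four factors of group $j$, and $g_*$ the factor of the free module. Put

$$q_j=q-\frac{\langle qG/\Gamma_j\rangle}{\langle zG/\Gamma_j\rangle}\,z,\qquad \tilde q_j=\frac{B}{2\langle zG/\Gamma_j\rangle}\,z,$$

so that

$$\langle q_jG/\Gamma_j\rangle=0,\qquad \langle\tilde q_jG/\Gamma_j\rangle=B/2.\tag{5.3}$$

Also put

$$A_j=\Big\langle\frac{(1-\delta z)q_jG}{\Gamma_jg_*}\Big\rangle,\qquad B_{jj'}=\Big\langle\frac{(1-\delta z)q_jq_{j'}G}{\Gamma_j\Gamma_{j'}}\Big\rangle\quad(j\ne j').$$

Both coefficients of every base factor are within $4p^5\delta$ of 1. For $\delta\le p^{-6}$, a product of $s$ base factors therefore differs from $(1+z)^s$ by at most $2^{O(p)}\delta$ in each coefficient. In particular $\langle zG/\Gamma_j\rangle$ tends to $\binom{p-4}{k-2}\ge1$ as $\delta\to0$. By Lemma 5.1, $q_j\to q$, $A_j\to A$ and $B_{jj'}\to B$, with errors at most $2^{p^{O(1)}}\delta$. (There is no $B_{jj'}$ when $m=1$.) We fix a short $\delta$ for which

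$$\Big|\frac{A_j}A-1\Big|\le\frac1{16m^2W^2},\qquad \Big|\frac{B_{jj'}}B-1\Big|\le\frac1{16m^2W^2}.\tag{5.4}$$

**LEMMA 5.3.** *There are short numbers $\alpha_{jl}$ and $\beta_{jl}$ such that, with $r_{jl}(x)=r_{jl}\exp(\alpha_{jl}x+\beta_{jl}x^2)$,*

$$\prod_{l=1}^4g_{r_{jl}(x)}\equiv\Gamma_j+(1-\delta z)(xq_j+x^2\tilde q_j)\pmod{x^3}.\tag{5.5}$$

*They satisfy $\sum_l\alpha_{jl}=\sum_l\beta_{jl}=0$ for each $j$.*

*Proof.* By (5.2), the coefficient of $x$ on the left is

$$-\frac{1-\delta z}\delta\sum_lr_{jl}\alpha_{jl}\frac{\Gamma_j}{g_{r_{jl}}}.$$

The coefficient of $x^2$ is the same expression with $\beta_{jl}$ in place of $\alpha_{jl}$, plus $1-\delta z$ times a polynomial of degree at most 3 determined by the $\alpha_{jl}$.

The four $r_{jl}$ are distinct by Lemma 5.2, so $\Gamma_j$ has distinct roots. The four polynomials $\Gamma_j/g_{r_{jl}}$ are therefore a basis of the polynomials of degree at most 3. Two rational linear systems now determine first the $\alpha_{jl}$ and then the $\beta_{jl}$.

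The coefficient of $z^4$ on the right of (5.5) does not involve $x$. Hence $\prod_lr_{jl}(x)$ is constant modulo $x^3$, which gives the last assertion. □

For $s\in\{0,1\}^M$ define

$$\omega_j(s)=\sum_as_a\big(v(a,j-1)-v(a,j)\big),$$

with the constant $\sum_av(a,m)$ added when $j=1$. Given a regular ordering, write $\omega_j$ for the value of this function at the indicator vector of the items preceding group $j$. Telescoping gives

$$\sum_j\omega_j=v(\xi),\qquad|\omega_j|\le W.\tag{5.6}$$

Let $\eta$ be a second small parameter. Define $\lambda_{jlT}(\eta)$ by the multilinear expansion

$$\alpha_{jl}\eta\,\omega_j(s)+\beta_{jl}\eta^2\omega_j(s)^2=\sum_{|T|\le2}\lambda_{jlT}(\eta)\prod_{a\in T}s_a.\tag{5.7}$$

The reliability of the light component $(j,l,T)$ is defined to be the Taylor polynomial of degree 2, in $\eta$, of $\mu\exp\lambda_{jlT}(\eta)$. The free module gets reliability

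$$\theta(\tau)=1-\delta+\delta\eta\tau B/A.$$

No other part of the instance depends on $\tau$.

**LEMMA 5.4.** *There is a short $\eta>0$ such that the light components have reliabilities in $(\mu^2,1)$ and the following holds for every integer $\tau$ with $|\tau|\le W$. We have $0<\theta(\tau)<1$, and every assembly that is optimal at $\theta(\tau)$ is regular, with a placement minimizing $|v(\xi)-\tau|$.*

*Proof.* Fix a regular ordering and work modulo $\eta^3$. If all of $T$ precedes group $j$, the four components $(j,l,T)$ go to their respective markers. Otherwise all four go to the last item of $T$. Their perturbations then cancel, since $\sum_l\lambda_{jlT}=0$ by Lemma 5.3. Thus every item keeps its base reliability. By (5.7), marker $(j,l)$ has reliability $r_{jl}(\eta\omega_j)$.

The factor of group $j$ in (5.1) is consequently given by (5.5) with $x=\eta\omega_j$. The factor of the free module is $g_*-(1-\delta z)\eta\tau B/A$. Expanding with (5.2) and (5.3), we obtain

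$$\begin{aligned}\mathcal L\Big(\prod_ig_{r_i}\Big)\equiv{}&\mathcal L(G)-\eta\tau\frac BA\langle G/g_*\rangle\\&+\eta^2\Big[\frac B2\sum_j\omega_j^2+\sum_{j<j'}B_{jj'}\omega_j\omega_{j'}-\tau\frac BA\sum_jA_j\omega_j\Big].\end{aligned}$$

By (5.4) and (5.6), the bracket equals $\frac B2\big(v(\xi)^2-2\tau v(\xi)+\varepsilon\big)$, where $|\varepsilon|\le(m^2+m)/(16m^2)\le1/8$.

It remains to bound the higher terms of the polynomial $1-R$ in $\eta$. Each light component has reliability $\mu(1+a\eta+b\eta^2)$. Choose a short $K\ge1$ that bounds all these $|a|$ and $|b|$, and also $\delta WB/|A|$. Put $\eta_0=1/(2Kp^3)$. For complex $\eta$ with $|\eta|\le\eta_0$, every module has $|r_i|\le3$, so

$$|1-R|\le\prod_i(|r_i|+|1-r_i|)\le7^p.$$

By Cauchy's estimate, the terms of order at least 3 sum to at most $2\cdot7^p(\eta/\eta_0)^3$ in absolute value when $0<\eta\le\eta_0/2$.

Choose a short $\eta$ in this range that makes the last bound at most $\delta^{p-k+1}\eta^2B/16$. Take it small enough also to keep the light components and all the $\theta(\tau)$ in their required intervals. Every regular assembly then satisfies

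$$1-R=C(\tau)+\tfrac12\delta^{p-k+1}\eta^2B\big((v(\xi)-\tau)^2+\varepsilon'\big),\qquad|\varepsilon'|\le\tfrac14,$$

where $C(\tau)$ does not depend on the assembly. The squares are integers, $B>0$, and every placement comes from a regular ordering. Lemma 5.2 completes the proof. □

**THEOREM 5.5.** *Let $p\ge9$.*

(i) *If $k\in\{2,p-2\}$, then $\nu(k,p)\ge2^{p-5}/p$.*

(ii) *Uniformly for $3\le k\le p-3$, we have $\nu(k,p)\ge p!\,2^{-O(p\log\log p)}=(p!)^{1-o(1)}$.*

*Both bounds hold already for simple instances with $O(p^3)$ components, each having at most three eligible modules.*

*Proof.* Take $v(a,j)=j(m+1)^{a-1}$, so that different placements have different values. By Lemma 5.4, every assembly that is optimal at $\theta(v(\xi))$ has placement $\xi$. Thus $\nu(k,p)$ is at least the number of placements, which is $M!/\prod_jd_j!$. Choose the $d_j$ as nearly equal as possible.

For (i), take $m=1$ and $M=p-5$. The count is a central binomial coefficient and is at least $2^{p-5}/p$.

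For (ii) we may assume that $p$ is large. Take $m=\lfloor p/\log p\rfloor$ and $M=p-4m-1$. Then $M!\ge p!\,p^{-4m-1}=p!\,2^{-O(p)}$, while $\prod_jd_j!\le(1+\log p)^p$. □

**THEOREM 5.6.** *Let $k(p)$ be computable in time polynomial in $p$, with $3\le k(p)\le p-3$ for large $p$, and let $\alpha>0$. Suppose that the $k(p)$-out-of-$p$ problem can be solved in time $O^*((p!)^\alpha)$ on simple instances in which each component has at most three eligible modules. Then Subset Sum with $N$ integers can be solved in time $O^*(2^{(\alpha+o(1))N})$.*

*Proof.* Put $b=\lfloor\log N-\sqrt{\log N}\rfloor$. After padding with zeros, split the integers into $M=\lceil N/b\rceil$ blocks of size $b$. Let $m=2^b-1$, number the subsets of each block $0,\dots,m$, and let $v(a,j)$ be the sum of subset $j$ of block $a$. Let $\tau$ be the target, and choose $W$ accordingly.

A subset with sum $\tau$ exists exactly when some choice of slot sizes admits a placement of value $\tau$. There are at most $(M+1)^{m+1}=2^{o(N)}$ choices. By Lemma 5.4, each is decided by one assembly instance constructed in polynomial time. Here $p=M+4m+1=(1+o(1))N/\log N$, so $p!\le2^{(1+o(1))N}$. □

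By the rewriting described in Section 2, the lower bounds of Theorems 5.5 and 5.6 also hold for prescribed sizes.

## 6. Discussion and Extensions

Suppose that Subset Sum requires time $2^{\Omega(N)}$. Theorems 4.2 and 5.6 then classify the $k$-out-of-$p$ systems: the factor $p!$ can be replaced by $2^{O(p)}$ when $k\le2$ or $k\ge p-2$, and cannot be when $3\le k\le p-3$. Theorem 5.5 puts the threshold in the same place without any assumption. For $3\le k\le p-3$, the optimal reliability can have $(p!)^{1-o(1)}$ linear pieces as a function of one component's reliability.

The exact exponents for these systems remain open. For $k=3$ and $k=p-3$, the best exponent of $p!$ lies between the best exponent of $2^N$ for Subset Sum and $1/2$. We do not know whether it approaches 1 when both $k$ and $p-k$ grow. For $k=2$ and $k=p-2$, the base of the exponential growth of $\nu(k,p)$ is located only between 2 and 4.

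The two constructions draw their difficulty from different sources. Section 3 uses one type and a complicated performance function. Section 5 uses a symmetric performance function and polynomially many types. The case of $k$-out-of-$p$ systems with a bounded number of types is not settled here. Finally, both constructions separate assemblies by very small differences in reliability, so they give no lower bound for approximation within a fixed error.
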